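# Deletions traded for rank: lossless robust coresets for streaming submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deletion-robust coreset is a small subset of a dataset from which a good solution can be recovered after up to $d$ items are deleted. For single-pass submodular maximization under matroid constraints, known constructions either multiply the memory by $d$ or fall short of the ratio attainable without deletions. We show that neither loss is necessary.

First, we give a black-box reduction. Every deterministic single-pass $\alpha$-approximation that stores $O(k)$ items, where $k$ is the rank, can be turned into a single-pass $(\alpha-\epsilon)$-approximation that stores $O_{p,\epsilon}(k+d)$ items and withstands $d$ *adaptive* deletions. The reduction applies to matroids, $p$-matroids and $p$-matchoids, and to linear, non-decreasing and non-monotone objectives. Second, combining it with known results for streams without deletions, we determine the optimal single-pass ratio for robust coresets of near-linear size under a matroid constraint. For non-decreasing objectives it is $0.3178\ldots$

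## I. Introduction

Many data-selection tasks ask for a feasible set that maximizes a submodular function. When the data arrive as a stream, an algorithm must discard almost every item, usually because it holds a better one. That decision becomes a mistake if the better item is later withdrawn, for example by a user who revokes consent.

A *robust coreset* protects against such withdrawals. It must contain a good solution after any $d$ items are deleted. A *static* adversary fixes the deletions in advance, while an *adaptive* adversary inspects the coreset first. In both cases, a constant approximation requires $\Omega(k+d)$ items, where $k$ is the size of the largest feasible set [6].

There are two approaches to building robust coresets in a stream. Mirzasoleiman et al. [2] run a cascade of $d+1$ copies of an arbitrary streaming algorithm. This preserves the approximation ratio but stores $\Theta(kd)$ items. The other approach modifies a particular algorithm. Zhang, Tatti and Gionis [1] place a randomized buffer in front of the exchange algorithm of Chakrabarti and Kale [8]. They state a ratio of $(1-2\epsilon)/(4p)$ for $p$ matroids, with $k+d/\epsilon$ items, against a static adversary.

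Zhang et al. also observe that streaming and robustness are related: an algorithm that tolerates every arrival order allows us to delay the items we are worried about. We ask how far this observation goes. *Can an arbitrary streaming algorithm be made robust at an additive cost in memory, without losing its approximation ratio?*

**Table I.** Single-pass robust coresets. Ratios are given up to $\epsilon$, and sizes are for fixed $\epsilon$. Objectives are non-decreasing unless noted.

| | Adversary | Constraint | Ratio | Size |
|---|---|---|---|---|
| [2] with [10] | adaptive | matroid | $0.3178$ | $O(kd)$ |
| [5] | static | matroid | $0.179$ | $O(k+d\log k)$ |
| [1] | static | $p$-matroid | $1/(4p)$ | $O(k+d)$ |
| **This paper** | adaptive | matroid | $0.3178$ (optimal) | $O(k+d)$ |
| **This paper** | adaptive | 2-matroid | $0.1715$ | $\tilde O(k+d)$ |
| **This paper**, linear | adaptive | 2-matroid | $1/2$ | $\tilde O(k+d)$ |
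| [6], non-monotone | static | matroid | $0.106$ | $O(k+d\log k)$ |
| **This paper**, non-monotone | adaptive | matroid | $0.1921$ | $O(k+d)$ |

The paper makes the following contributions.

- We answer the question positively for all deterministic algorithms (Theorem 1). An instance of rank $k$ with $d$ adaptive deletions reduces to $O(1/\epsilon)$ instances of the same type with rank $O_{p,\epsilon}(k+d)$ and no deletions. Hence the best deterministic single-pass ratio with linear memory is the same with and without deletions, even for constraints where its value is unknown.
- For a matroid, we obtain the optimal ratio with a coreset whose size has the optimal order in $k$ and $d$ (Theorem 9).
- We improve the ratios known with near-linear memory for two matroids and for non-monotone objectives (Corollary 10).

The reduction has two limitations. Its constant is exponential in $1/\epsilon$, and it does not cover randomized algorithms whose guarantee requires a fixed arrival order.

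Section II defines the problem and Section III reviews earlier work. Section IV presents and analyzes the reduction, Section V applies it, and Section VI concludes.

## II. Problem definition

**Submodularity.** Let $V$ be a set of $n$ items, and write $f(X\mid Y)=f(X\cup Y)-f(Y)$. A function $f:2^V\to\mathbb R_+$ is *submodular* if $f(v\mid Y)\le f(v\mid X)$ whenever $X\subseteq Y$ and $v\notin Y$. We assume $f(\emptyset)=0$, but not that $f$ is non-decreasing. Such functions are subadditive. For numbers $w(v)$ attached to items, $w(X)$ denotes their sum over $X$.

**$p$-matchoid.** Let $\mathcal M_j$ be matroids on subsets $V_j\subseteq V$, with every item in at most $p$ of the $V_j$. A set $S$ is *feasible* if $S\cap V_j$ is independent in $\mathcal M_j$ for all $j$. The feasible sets form a *$p$-matchoid* $\mathcal M$, whose *rank* is the largest size of a feasible set. A *$p$-matroid* is the special case of $p$ matroids on $V$.

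**Closed class.** A *closed class* of instances is given by two choices:

1. a family of $p$-matchoids closed under isomorphism, restriction and direct sum;
2. a family of objectives, which is that of all non-negative linear, all weighted coverage, all non-decreasing submodular, or all non-negative submodular functions.

Matroids, partition matroids, $p$-matroids, matchings and $p$-matchoids are examples of the first choice.

**Streaming algorithm.** A single-pass algorithm is given an upper bound $k$ on the rank and receives items one at a time. It may query $f$ and the matroids on its stored items and the current item. Discarded items cannot be recovered. The algorithm has *memory* $m(k)$ if it stores at most $m(k)$ items. It has *ratio* $\alpha$ if, whenever the stream stops, it outputs a feasible set of stored items worth at least $\alpha$ times the optimum over the items presented.

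**Robust coreset.** For $D\subseteq V$, let
$$\mathrm{opt}(D)=\max\{f(S): S\subseteq V\setminus D,\ S\in\mathcal M\}.$$
We write $\mathrm{opt}$ when $D$ is clear.

**Problem 1** (Single-pass robust coreset). Given $k,d\ge1$, read $V$ once and keep a set $R\subseteq V$. Then, given any $D$ with $|D|\le d$, output a feasible $S\subseteq R\setminus D$ with $f(S)\ge\alpha\,\mathrm{opt}(D)$.

The guarantee must hold for all $D$ simultaneously, so the adversary is adaptive. As in [1], the second stage may query any items of $R$. Deletions that are interleaved with the stream are handled by recording their identifiers.

## III. Related work

**Deletion-robust submodular maximization.** Under a cardinality constraint, near-linear coresets give a constant ratio against an adaptive adversary [3] and ratio $1/2-\epsilon$ against a static one [4]. Dütting et al. [5, 6] treat matroids against a static adversary. The general reductions we know of are the cascade of [2] and its version for two-player protocols [7]. Both multiply the size by a factor of order $d$. Khanna et al. [13] obtain a $(2+o(1))$-approximation for unweighted matching with bounded deletions.

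We quote the streaming bound of [1] as stated, and we do not use it. As printed, that algorithm needs a repair. Take $k=d=1$ and a linear objective, with items of values 3 and 1 followed by sufficiently many items of tiny value. With high probability both valuable items leave the buffer and only the first is kept, so deleting it leaves almost nothing.

**Streaming submodular maximization.** Without deletions, ratio $1/(4p)$ is known for $p$-matroids [8] and $p$-matchoids [9]. Feldman et al. [10] reach $0.3178$ for one matroid, and Garg et al. [12] improve the ratio for two. Hajiaghayi et al. [11] recently proved that the ratio of [10] is optimal. They also handle $d$ deletions in a multi-pass algorithm, at the cost of an extra pass.

**Dynamic submodular maximization.** Dynamic algorithms, such as [20], minimize update time and may store the whole dataset. They do not address the memory question studied here.

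**Techniques.** Our construction borrows several ideas.

- Passing a discarded item onward comes from [2]. Finishing the stream with surviving items appears in [1, 7].
- Our filter is a deterministic counterpart of the inverse-gain sampling of [1]. Its acceptance test follows [8, 9], with prices defined as in [12].
- Separating weight classes by shifted gaps is due to Gupta and Peng [14]. It has been combined with splitting heavy elements in weighted-to-unweighted reductions [15, 16].
- Our treatment of non-monotone functions is a form of the sampling lemma of [18].

The main new step is to run the cascade among the pieces of one item, *inside a single execution* of the given algorithm. The filter keeps the rank of that execution small.

## IV. The proposed reduction

Let $\mathcal A$ be the given algorithm. To see the idea, suppose that $f$ is linear, the optimum is about 1, and $\delta=\epsilon/(k+d)$. Cut an item of value $w$ into about $w/\delta$ *pieces*, each in its own copy of the constraint. A solution then has $O(1/\delta)$ pieces. Present the pieces of an item one at a time, sending the next only after $\mathcal A$ has discarded the previous one. A deletion now destroys at most one stored piece, so all deletions together cost about $d\delta\le\epsilon$. Once $D$ is known, present the remaining pieces of the surviving items.

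Three difficulties remain. Items of a submodular function have no fixed values. Items with different numbers of pieces compete in the same constraint. Finally, the scale of the optimum is unknown. We address these in turn.

Assume that $h=1/\epsilon$ is an integer with $h\ge4$, and set
$$q=ph,\qquad \lambda=12q^3,\qquad Q=\lambda^2(k+d),\qquad K=\lambda^{h+4}(k+d).$$
We ignore any item $v$ for which $\{v\}$ is infeasible or $f(\{v\})=0$. This does not change $\mathrm{opt}(D)$.

**Assigning weights.** A *reserve* consists of disjoint sets $Z^1,\dots,Z^q$, initially empty, with union $Z$. Each $z\in Z$ has a recorded gain $a(z)>0$. The *bid* and the *price* of an item $v\notin Z$ are
$$a(v)=\max\{0,\ \max_i f(v\mid Z^i)\},\qquad \pi(v)=\sum_{j:\,v\in V_j}\pi_j(v).$$
Here $\pi_j(v)$ is the largest $\theta>0$ such that $\{z\in Z\cap V_j:a(z)\ge\theta\}$ spans $v$ in $\mathcal M_j$, or 0 if there is no such $\theta$.

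The reserve *wants* $v$ if $a(v)>h\,\pi(v)$. When a wanted item is *offered*, it joins a set $Z^i$ attaining the bid, and the bid is recorded as its gain. Offering an unwanted item changes nothing. Ties are broken by a fixed rule.

A *filter* has a parameter $\delta>0$, a set $H$ of held items, and one reserve $Z_t$ for each $t\in[0,1)$.

> **Algorithm 1: The filter, on item $v$**
>
> 1. Let $a_t(v)$ be the bid of $v$ for $Z_t$. Let $g_t(v)=a_t(v)$ if $Z_t$ wants $v$, and $g_t(v)=0$ otherwise.
> 2. If $\int_0^1 g_t(v)\,dt<\delta$, *release* $v$ with weight $w(v)=\int_0^1a_t(v)\,dt$.
> 3. Otherwise *hold* $v$. Add it to $H$, choose $c_v$ with $\delta/2\le\int_0^{c_v}g_t(v)\,dt\le\delta$, and offer $v$ to every $Z_t$ with $t<c_v$.

Only $H$, its order, and the numbers $c_v$ are stored. Indeed, $Z_t$ is recovered by offering the held items with $c_v>t$ in order. Every integral is therefore a sum over at most $|H|+1$ intervals. Since $g_t(v)\le f(\{v\})$, we can choose $c_v$ with $\lceil\log_2(2f(\{v\})/\delta)\rceil$ binary digits.

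Once $D$ is known, we *complete* the filter. For each $v\in H\setminus D$ in turn, we offer $v$ to all $Z_t$ with $t\ge c_v$. For these $t$ we redefine $a_t(v)$ as the bid at this offer, and then set $w(v)=\int_0^1a_t(v)\,dt$.

Let $U$ be the set of items that have received a weight, including those no longer stored. Let $G=\int_0^1a_t(Z_t)\,dt$ be the total gain. Before completion,
$$\delta|H|/2\le G\le\delta|H|. \tag{1}$$

**Cutting items into pieces.** The *level* $\ell(v)$ of $v\in U$ is the least integer $\ell\ge0$ with $w(v)\le\delta\lambda^\ell$. Fix a *shift* $s\in\{0,\dots,h-1\}$. It *skips* the items with $\ell(v)\equiv s\pmod h$. For any other item, let $b(v)$ be the least integer above $\ell(v)$ that is congruent to $s$, and let $N(v)=\lambda^{b(v)}$. Items with equal $b(v)$ form a *block*.

We have $\ell(v)+1\le b(v)\le\ell(v)+h-1$, and levels in different blocks differ by at least 2. Hence
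$$\frac{w(v)}{N(v)}\le\delta,\qquad N(v)\le\lambda^h\max\Big\{1,\frac{w(v)}{\delta}\Big\}, \tag{2}$$
$$b(u)<b(v)\ \Longrightarrow\ w(u)\le w(v)/\lambda. \tag{3}$$

The *lifted instance* for shift $s$ has a piece $(v,c)$ for each unskipped $v\in U$ and each integer $0\le c<N(v)$. A set $P$ of pieces is feasible if, for all $b$ and $c$, the set $\{v:b(v)=b,\ (v,c)\in P\}$ is feasible. Its value is
$$f'(P)=\int_0^1f(P_x)\,dx,\qquad P_x=\{v:(v,\lfloor xN(v)\rfloor)\in P\}.$$

The lifted constraint is a direct sum of restrictions of $\mathcal M$. For fixed $x$, the map $P\mapsto f(P_x)$ is a copy of $f$ on one piece per item, and $f'$ is a finite convex combination of these maps. Thus the lifted instance lies in the same closed class as the original. Evaluating $f'(P)$ takes at most $2|P|+1$ queries to $f$. Adding items to $U$ does not change the instance on existing pieces.

**Finding the scale.** We first store $d+1$ items and let $\mu$ be their smallest singleton value. Then $\mathrm{opt}(D)\ge\mu>0$ for every $D$. If the stream ends earlier, we simply apply $\mathcal A$ to the surviving items.

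Otherwise we start runs 0 and 1 of Algorithm 2 in parallel, each on the whole stream including those first items. At any time, one even run and one odd run are *live*. The coreset consists of the sets $H$ and $L_s$ of the two live runs.

> **Algorithm 2: Streaming robust coreset, run $r$**
>
> 1. Let $\tau_r=\lambda^r\mu$. Start an empty filter with $\delta=\tau_r/Q$. For each shift $s$, start a copy $\mathcal A_s$ of $\mathcal A$ with rank bound $K$, and let $L_s=\emptyset$.
> 2. For each input item $v$:
>    - (a) Pass $v$ to the filter. If it is released, add it to $L_s$ for every shift $s$ that does not skip it.
>    - (b) For each $s$, while some $u\in L_s$ has no piece stored by $\mathcal A_s$: present the next piece of $u$ to $\mathcal A_s$, or remove $u$ from $L_s$ if none is left.
>    - (c) If $|H|=Q$, terminate the run and forget everything except $H$. Start run $r+2$ on the items of $H$, followed by the unread input.

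> **Algorithm 3: Construction of the solution after deletions**
>
> For each live run $r$:
> 1. Complete the filter for $D$.
> 2. If $G>\lambda\tau_r$, apply a fresh copy of $\mathcal A$ with rank bound $K$ to $H\setminus D$. Its output is a candidate.
> 3. Otherwise, for each shift $s$:
>    - (a) Present to $\mathcal A_s$ all remaining pieces of the items in $(L_s\cup H)\setminus D$, and let $P$ be its output.
>    - (b) For each distinct $P_x$, shrink $P_x\setminus D$ to a feasible set $S_x$ by Lemma 6. Turn $S_x$ into a candidate $T_x$ by Lemma 5(c).
>
> Return the best candidate.

**Theorem 1.** *Let $\mathcal A$ be a deterministic single-pass algorithm with ratio $\alpha$ and memory $m(\cdot)$ for a closed class. Then Algorithms 1–3 deterministically solve Problem 1 for that class with ratio $\alpha-8\epsilon$. They store $O(m(K)/\epsilon+K)$ items at all times, where*
$$K=(p/\epsilon)^{O(1/\epsilon)}(k+d).$$
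*For fixed $p$ and $\epsilon$, they run in polynomial time if $\mathcal A$ does.*

Conversely, a robust algorithm is an ordinary streaming algorithm when $D=\emptyset$. So for every closed class, the supremum of the deterministic single-pass ratios with $O(k)$ items and no deletions equals the supremum with $O(k+d)$ items and $d$ adaptive deletions.

The dependence on $d$ can be made linear even when $m$ is superlinear. The proof is in the Appendix.

**Corollary 2.** *The ratio of Theorem 1 is also attained with $O\big((1+d/k)(m(Ck)/\epsilon+Ck)\big)$ items, where $C=(p/\epsilon)^{O(1/\epsilon)}$.*

### A. Proof of Theorem 1

Fix any $D$ with $|D|\le d$. We use the following form of the exchange theorem of Greene and Magnanti [17]. A proof is included in the Appendix.

**Lemma 3.** *Let $S$ and $B$ be independent in a matroid, and let $B^1,\dots,B^q$ partition $B$. In polynomial time one can find disjoint $S^1,\dots,S^q\subseteq S$ such that every $(S\setminus S^i)\cup B^i$ is independent.*

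We begin with a single reserve. The purpose of having $q$ parts is that an average part can be added to any solution at little cost.

**Lemma 4.** *Every reserve has the following properties.*

*(a) If $S$ is feasible and each item of $S$ is priced at some moment up to the present, then $\pi(S)\le p\,a(Z)$.*

*(b) One can find $Y\subseteq Z$ such that $Z\setminus Y$ is feasible and $a(Y)\le\epsilon\,a(Z)$.*

*(c) Given a feasible $S\subseteq V\setminus D$, one can find a feasible $T\subseteq(S\cup Z)\setminus D$ with*
$$f(T)\ge\frac1q\sum_if(S\cup Z^i)-\frac{\epsilon\,a(Z)+a(Z\cap D)}q-\epsilon\,\mathrm{opt}.$$

*Proof.* Write $Z_{j,\theta}=\{z\in Z\cap V_j:a(z)\ge\theta\}$. These sets only grow over time.

(a) For $\theta>0$, the set $\{v\in S\cap V_j:\pi_j(v)\ge\theta\}$ is independent in $\mathcal M_j$ and spanned by $Z_{j,\theta}$. It therefore has at most $|Z_{j,\theta}|$ items. Integrating over $\theta$ gives $\pi_j(S\cap V_j)\le a(Z\cap V_j)$. Now sum over $j$.

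(b) Let $I_j$ be a basis of $Z\cap V_j$ of maximum gain, so that $a(I_j)=\int_0^\infty\mathrm{rk}_j(Z_{j,\theta})\,d\theta$. Inserting an item $z\in V_j$ raises the integrand by one exactly for $\pi_j(z)<\theta\le a(z)$, where the price is taken at insertion. Hence
$$a\big((Z\cap V_j)\setminus I_j\big)=\sum_{z\in Z\cap V_j}\pi_j(z).$$
Let $Y=\bigcup_j\big((Z\cap V_j)\setminus I_j\big)$. Then $Z\setminus Y$ is feasible. Every inserted item was wanted, so $a(Y)\le\sum_{z\in Z}\pi(z)\le\epsilon\,a(Z)$.

(c) Let $B^i=Z^i\setminus(Y\cup D)$. Starting from $S\cup B^i$, add the missing items of $Z^i$ in their order of insertion. By submodularity, each contributes at most its recorded gain. Thus
$$f(S\cup B^i)\ge f(S\cup Z^i)-a(Z^i\setminus B^i). \tag{4}$$

The union of the $B^i$ is feasible. Apply Lemma 3 in every $\mathcal M_j$, and let $S^i$ be the union over $j$ of the sets obtained for index $i$. Then $T^i=(S\setminus S^i)\cup B^i$ is feasible, and each item of $S$ lies in at most $p$ of the sets $S^i$.

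Order $S$ arbitrarily and put $\sigma(v)=\max\{0,f(v\mid S_{<v})\}$, where $S_{<v}$ is the set of predecessors of $v$. Submodularity gives
$$\sigma(S)\le f(\{v\in S:\sigma(v)>0\})\le\mathrm{opt}.$$
Adding the missing items of $S$ to $T^i$ in this order shows that
$$f(T^i)\ge f(S\cup B^i)-\sigma(S^i). \tag{5}$$

Now average (4) and (5) over $i$. We have $\sum_ia(Z^i\setminus B^i)\le\epsilon\,a(Z)+a(Z\cap D)$ and $\sum_i\sigma(S^i)\le p\,\mathrm{opt}=q\epsilon\,\mathrm{opt}$. The best $T^i$ therefore satisfies the claim. ∎

For a filter, define
$$\bar f(X)=\int_0^1\frac1q\sum_if(X\cup Z_t^i)\,dt,\qquad W=k\delta+(q+1)G.$$
The next lemma shows that the weights bound the marginal gains of $\bar f$, and that $\bar f$ can stand in for $f$.

**Lemma 5.** *The following hold after each step of Algorithm 1, and also after completion for $D$.*

*(a) $\bar f(\emptyset)=G/q$ and $\bar f(X)\ge(1-\epsilon)f(X)$. If $Y\subseteq X\cap U$, then $\bar f(X\setminus Y)\ge\bar f(X)-w(Y)$.*

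*(b) Every feasible $S\subseteq U$ has $w(S)\le W$.*

*(c) Given a feasible $S\subseteq V\setminus D$, one can find a feasible $T\subseteq(S\cup H)\setminus D$ with*
$$f(T)\ge\bar f(S)-(\epsilon G+d\delta)/q-\epsilon\,\mathrm{opt}.$$

*(d) $G\le\max\{8d\delta,\ 2q\,\mathrm{opt}\}$.*

*Proof.* (a) Recorded gains telescope to $f(Z^i_t)=a_t(Z^i_t)$, which gives the first claim. The sets $Z^i_t$ are disjoint, so
$$\sum_if(Z^i_t\mid X)\ge f(Z_t\mid X)\ge-f(X).$$
This gives the second claim, because $1/q\le\epsilon$. Since reserves only grow, the marginal gain of $v\in U$ with respect to any superset of $Z^i_t$ is at most $a_t(v)$. Hence every marginal gain of $v$ under $\bar f$ is at most $w(v)$, which gives the third claim.

(b) Split $w(S)=\int_0^1\sum_{v\in S}a_t(v)\,dt$ according to what happened when the bid $a_t(v)$ was made.

- If $Z_t$ did not want $v$, the bid is at most $h$ times the price. By Lemma 4(a), these terms total at most $hpG=qG$.
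- If $v$ joined $Z_t$, the bid is a recorded gain. These terms total at most $G$.
- Otherwise $v$ was wanted but released. These terms total less than $\delta$ for each item, and hence at most $k\delta$.

(c) Completion does not offer deleted items, so $\int_0^1a_t(Z_t\cap D)\,dt\le d\delta$. Apply Lemma 4(c) to each distinct reserve and keep the best result. Its value is at least the integral over $t$ of the bound in that lemma.

(d) Suppose $G>8d\delta$. Part (c) with $S=\emptyset$ gives $(1+\epsilon)\,\mathrm{opt}\ge(1-\epsilon-\frac18)G/q$. Since $\epsilon\le1/4$, we get $G\le2q\,\mathrm{opt}$. ∎

The lifted constraint ignores conflicts between blocks. We now show that these conflicts are cheap to resolve.

**Lemma 6.** *Fix a shift. Let $X\subseteq U$ consist of unskipped items and meet every block in a feasible set. Then $w(X)\le2W$, and one can find a feasible $S\subseteq X$ with $w(X\setminus S)\le2pW/\lambda$.*

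*Proof.* Start with $S=\emptyset$ and process the blocks in increasing order. Let $X_b$ be the part of $X$ in the current block. For each $j$, extend $X_b\cap V_j$ to a basis of $(S\cup X_b)\cap V_j$. This basis has at least $|S\cap V_j|$ items, so it omits at most $|X_b\cap V_j|$ items, all from $S$. Remove all omitted items from $S$ and add $X_b$. The result is feasible.

This step removes at most $p|X_b|$ items. By (3), their total weight is at most $(p/\lambda)w(X_b)$. Summing over blocks gives
$$w(X\setminus S)\le(p/\lambda)w(X)\le w(X)/2.$$
Hence $w(X)\le2w(S)\le2W$ by Lemma 5(b), and both claims follow. ∎

**Lemma 7.** *In run $r$, if $G\le\lambda\tau_r$, then every lifted instance has rank at most $K$.*

*Proof.* Choose a largest feasible set in each block, and let $X$ be their union. The lifted rank is $\sum_{v\in X}N(v)$. Unskipped items of level 0 lie in a single block, so $X$ contains at most $k$ of them. By (2) and Lemma 6, the rank is at most $\lambda^h(k+2W/\delta)$. Moreover,
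$$W/\delta\le k+(q+1)\lambda Q\le2q\lambda^3(k+d).$$
The claim follows from $1+4q\lambda^3\le\lambda^4$. ∎

By (1), $G\le\tau_r$ throughout the stream. Algorithm 3 presents further pieces only if $G\le\lambda\tau_r$. Thus every $\mathcal A_s$ receives a valid instance of rank at most $K$. The order of the pieces depends on the behavior of $\mathcal A_s$, but the guarantee of a deterministic algorithm holds for every order.

Next we show that one live run has the right scale.

**Lemma 8.** *(a) In any run $r$, every feasible set of released items has value at most $2q\tau_r$.*

*(b) Let $r$ be the smaller index of the two live runs at the end of the stream. Its parameter satisfies $(k+d)\delta\le\epsilon\,\mathrm{opt}$. After completion, there is a feasible $O\subseteq U\setminus D$ with $f(O)\ge(1-\epsilon)\,\mathrm{opt}$.*

*Proof.* (a) Let $S$ be such a set. Apply Lemma 5(a,b) before completion, when $G\le\tau_r$:
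$$f(S)\le\tfrac43\bar f(S)\le\tfrac43(G/q+W)\le\tfrac43(q+2)\tau_r\le2q\tau_r.$$

(b) We first claim that $\tau_{r-1}\le4q\,\mathrm{opt}$, where $\tau_{-1}=\mu/\lambda$. If $r\le1$, this follows from $\mu\le\mathrm{opt}$. Otherwise, $r-1$ has the same parity as the other live index and is smaller than it, so run $r-1$ was terminated. By (1), it ended with $G\ge\tau_{r-1}/2$, which exceeds $8d$ times its parameter. Lemma 5(d) gives the claim. In run $r$ we therefore have
$$(k+d)\delta=\tau_{r-1}/\lambda\le\epsilon\,\mathrm{opt}.$$

Let $O^*$ be an optimal solution in $V\setminus D$, and let $O=O^*\cap U$. Every item of $O^*\setminus O$ was released by one of the runs $r-2,r-4,\dots$ By subadditivity and part (a),
$$f(O^*)-f(O)\le\sum_{0\le r'\le r-2}2q\tau_{r'}\le\frac{3q\tau_{r-1}}{\lambda}\le\frac{12q^2}{\lambda}\,\mathrm{opt}\le\epsilon\,\mathrm{opt}.\qquad∎$$

*Proof of Theorem 1.* All candidates are feasible, consist of stored items, and avoid $D$. Take the run $r$ and the set $O$ from Lemma 8(b), and consider the completed filter.

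*Case 1: $G>\lambda\tau_r$.* Then $G>8d\delta$, so Lemma 5(d) gives $\tau_r\le2q\,\mathrm{opt}/\lambda$. By Lemma 8(a), the released items of $O$ are together worth at most $4q^2\mathrm{opt}/\lambda\le\epsilon\,\mathrm{opt}$. Hence $f(O\cap H)\ge(1-2\epsilon)\,\mathrm{opt}$. Step 2 of Algorithm 3 finds a candidate worth at least $\alpha(1-2\epsilon)\,\mathrm{opt}$.

*Case 2: $G\le\lambda\tau_r$.* Let $O_s$ be the part of $O$ skipped by shift $s$. These sets partition $O$, so submodularity gives $\sum_sf(O_s\mid O\setminus O_s)\le f(O)$. Some shift $s$ therefore satisfies
$$f(O\setminus O_s)\ge(1-\epsilon)f(O)\ge(1-2\epsilon)\,\mathrm{opt}.$$

An item leaves $L_s$ only after all its pieces have been presented. So by the end of Step 3(a), $\mathcal A_s$ has seen every piece of every item in $O\setminus O_s$. These pieces form a feasible set of value $f(O\setminus O_s)$. The output $P$ of $\mathcal A_s$ thus satisfies
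$$\int_0^1f(P_x)\,dx\ge\alpha(1-2\epsilon)\,\mathrm{opt}. \tag{6}$$

During the stream, $\mathcal A_s$ stores at most one piece of each item. Afterwards, no piece of a deleted item is presented. Hence $P$ contains at most one piece of each deleted item. A piece of $v$ places $v$ in $P_x$ on an interval of length $1/N(v)$, so (2) gives
$$\int_0^1w(P_x\cap D)\,dx\le d\delta. \tag{7}$$

For fixed $x$, all items of a block use the same copy of the constraint. Thus $P_x$ meets each block in a feasible set, and Lemma 6 applies to $P_x\setminus D$. Together with Lemma 5(a,c), it gives
$$f(T_x)\ge(1-\epsilon)f(P_x)-w(P_x\cap D)-\frac{2pW}\lambda-\frac{\epsilon G+d\delta}q-\epsilon\,\mathrm{opt}. \tag{8}$$

Since $(k+d)\delta\le\epsilon\,\mathrm{opt}$, Lemma 5(d) implies $G\le2q\,\mathrm{opt}$, and hence $W\le3q^2\mathrm{opt}$. It follows that
$$\frac{2pW}\lambda\le\frac\epsilon2\,\mathrm{opt},\qquad\frac{\epsilon G+d\delta}q\le\frac{9\epsilon}4\,\mathrm{opt}.$$
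Integrating (8) and using (6) and (7), we obtain
$$\max_xf(T_x)\ge\alpha(1-\epsilon)(1-2\epsilon)\,\mathrm{opt}-5\epsilon\,\mathrm{opt}\ge(\alpha-8\epsilon)\,\mathrm{opt}.$$

*Memory.* After Step 2(b) of Algorithm 2, each item of $L_s$ has a stored piece. Thus $|L_s|\le m(K)+1$ at all times. The held items of a run and the items waiting to be handed to it number at most $Q$ in total. The two live runs therefore store $O(Q+h(m(K)+1))$ items.

*Time.* A run with $\delta>\max_vf(\{v\})$ holds nothing, so there are $O(\log(Q\max_vf(\{v\})/\mu))$ runs. Each item is released by at most two runs. It has at most $K$ pieces per shift, because its pieces form a feasible set. All other operations take polynomial time. ∎

**Remark.** Determinism of $\mathcal A$ is needed only because its input depends on its behavior. For a randomized $\mathcal A$, the conclusion holds on every outcome in which the copies used by Algorithm 3 meet their guarantee. This covers algorithms that use fresh random samples only to estimate expectations, and that are correct whenever the estimates are accurate.

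## V. The resulting algorithms

Let $\beta$ be the positive solution of $e^\beta=\beta+2$, and let $\rho_\star=1/(\beta+2)=0.3178\ldots$ We use three known results about streams without deletions.

1. **One matroid** [10, Theorems 1 and 5, Section 3.1]. A single pass with $O_\epsilon(k)$ items gives ratio $\rho_\star-\epsilon$ for non-decreasing objectives. (Their constant $1.1462$ approximates $\beta$.) For non-negative objectives, $O(k)$ items give ratio $0.1921$. Both algorithms are deterministic when the multilinear extension is evaluated exactly.
2. **Two matroids** [12]. Deterministic single-pass algorithms give ratio $1/2-\epsilon$ for linear objectives and $3-2\sqrt2-\epsilon$ for non-decreasing objectives. Their memory is near-linear in the ranks of the two matroids.
3. **Hardness** [11, Theorem 1.1]. For every $\epsilon>0$, no randomized single-pass algorithm with $k\,\mathrm{polylog}(n)$ bits has expected ratio $\rho_\star+\epsilon$. This holds even for coverage functions under a partition matroid.

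The first two results assume that the matroid ranks are known. To use them with a rank bound $k$, add $k$ free items of zero value to each matroid and truncate it to rank $k$. The feasible sets of original items do not change.

**Theorem 9.** *For every $\epsilon>0$, a deterministic single-pass algorithm solves Problem 1 for non-decreasing submodular functions under a matroid, with ratio $\rho_\star-\epsilon$ and $O_\epsilon(k+d)$ stored items. No single-pass algorithm with $(k+d)\,\mathrm{polylog}(n)$ bits has ratio $\rho_\star+\epsilon$, even if it is randomized, the adversary is static, and $d=k$.*

*Proof.* Apply Theorem 1 to result 1 and rescale $\epsilon$. The second statement is result 3, applied with $D=\emptyset$. ∎

This algorithm accesses $f$ in the same way as that of [10]. If $F$ and $F'$ are the multilinear extensions of $f$ and $f'$, then
$$F'(y)=\int_0^1F(y^x)\,dx,\qquad y^x_v=y_{(v,\lfloor xN(v)\rfloor)}.$$
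So the algorithm runs in polynomial time given an oracle for $F$. With only a value oracle, $F$ can be computed exactly from the stored items in exponential time, or estimated by sampling as in [10].

**Corollary 10.** *For every fixed $\epsilon>0$, Problem 1 can be solved deterministically with:*

*(a) ratio $0.1921-\epsilon$ and $O(k+d)$ items, for non-negative submodular functions under a matroid;*

*(b) ratio $3-2\sqrt2-\epsilon$ and $\tilde O(k+d)$ items, for non-decreasing submodular functions under a 2-matroid;*

*(c) ratio $1/2-\epsilon$ and $\tilde O(k+d)$ items, for linear functions under a 2-matroid, and in particular for weighted bipartite matching.*

*Proof.* Each class is closed. Apply Theorem 1 to results 1 and 2. ∎

## VI. Conclusion

For deterministic single-pass submodular maximization under matchoid constraints, $d$ adaptive deletions cost no more than raising the rank to $O(k+d)$, up to constant factors in memory and an arbitrarily small loss in ratio. This settles the optimal single-pass ratio for non-decreasing objectives under a matroid. It also makes every future deterministic algorithm for these constraints robust.

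Three questions remain open. Can the dependence on $1/\epsilon$ be made polynomial? Can the reduction handle randomized algorithms that need a fixed arrival order, such as the optimal non-monotone algorithms of [11]? Does it extend to $p$-systems, where one heavy item may displace many light ones?

## Appendix

### A. Omitted proofs

*Proof of Lemma 3.* By introducing parallel copies, we may assume $S\cap B=\emptyset$. Let $\mathcal N_i$ be the dual of the matroid on $S$ with rank function $X\mapsto\mathrm{rk}(X\mid B^i)$. If $S^i$ is a basis of $\mathcal N_i$, then $(S\setminus S^i)\cup B^i$ is independent. It therefore suffices to find disjoint bases of $\mathcal N_1,\dots,\mathcal N_q$.

By the matroid union theorem [19, Chapter 42], such bases exist and can be found in polynomial time provided that, for every $X\subseteq S$,
$$\sum_i\big(\mathrm{rk}_{\mathcal N_i}(S)-\mathrm{rk}_{\mathcal N_i}(S\setminus X)\big)\le|X|.$$
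By the formula for dual rank, the $i$-th term equals $|X|-\mathrm{rk}(X\mid B^i)$. Since $X$ and $B^i$ are independent, this equals $|B^i|-\mathrm{rk}(B^i\mid X)$. Submodularity gives
$$\sum_i\mathrm{rk}(B^i\mid X)\ge\mathrm{rk}(B\mid X)\ge|B|-|X|,$$
which is the required inequality. ∎

*Proof of Corollary 2.* Take $\lceil d/k\rceil$ copies of the algorithm of Theorem 1, each configured for $k$ deletions, and cascade them as in [2]. The first copy reads the stream, and an item discarded by one copy is passed to the next. The stored sets $R_1,R_2,\dots$ are then disjoint, and copy $i$ has read every item outside $R_1\cup\dots\cup R_{i-1}$.

Given $D$, choose $i$ with $|D\cap R_i|\le k$. Present the items of $(R_1\cup\dots\cup R_{i-1})\setminus D$ to copy $i$, and query it with the deletion set $D\cap R_i$. Its input now contains $V\setminus D$, so its output is worth at least $(\alpha-8\epsilon)\,\mathrm{opt}(D)$. Every deleted item that it stores lies in $D\cap R_i$, so the output avoids $D$. The memory bound follows from Theorem 1 with $C=2\lambda^{h+4}$. ∎
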